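# How Many Breakpoints Matter? Accuracy Exponents for Contract Design over Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with separable quadratic costs spreads effort over $n$ activities under polymatroid constraints and receives a share $\alpha$ of the reward. Klimm, Lippke, and Warode showed that the best response can have exponentially many breakpoints in $\alpha$, and that $O(1/\varepsilon)$ best responses yield a $(1-\varepsilon)$-optimal contract. We ask how many breakpoints are visible at accuracy $\varepsilon$.

Up to factors polynomial in $n$ and $\log(1/\varepsilon)$, the reward can be approximated on $[\varepsilon,1]$, with relative error $\varepsilon$, by $\varepsilon^{-3/4}$ affine pieces. The exponent drops to $2/3$ if the positive reward coefficients are within a factor $\mathrm{poly}(n)$ of each other, and to $1/3$ if the curvatures of the costs are. All three exponents are optimal, and adaptive best-response queries attain them.

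For finding a $(1-\varepsilon)$-optimal contract, the optimal exponent is $2/3$ for such rewards and $1/4$ for such curvatures. These two lower bounds are unconditional for queries and hold for running time under the Strong Exponential Time Hypothesis. For unrestricted instances, the exponent of this problem lies between $2/3$ and $3/4$.

## 1 Introduction

A linear contract pays an agent a fixed share of the reward generated by its hidden effort. To choose the share, the principal needs to know how the reward responds to it. In combinatorial models this response can be very complicated, so approximation schemes search a grid of shares and rely on the monotonicity of the reward [2, 3, 4]. Their query bounds are linear in $1/\varepsilon$.

Klimm, Lippke, and Warode [10] recently studied continuous effort under polymatroid constraints. For quadratic costs, they found a sharp contrast. The best response can have $2^{n-O(\log n)}$ breakpoints, and finding the best share is NP-hard. Yet a fixed grid of $O(1/\varepsilon)$ shares contains a $(1-\varepsilon)$-optimal contract. They proved that fixed grids cannot be smaller and left open whether adaptive queries help.

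Their grid works for every compact convex action set containing zero, so it makes no use of the polymatroid. Their count of breakpoints, in turn, ignores how much the response bends at each of them. This suggests a question that lies between the two results: *How many breakpoints of a polymatroid instance can be seen at accuracy $\varepsilon$?*

In the model, the agent chooses $x$ in a polymatroid to maximize $\alpha\, m^\top x-\sum_e\beta_ex_e^2/2$. This yields a reward $R(\alpha)$, of which the principal keeps $(1-\alpha)R(\alpha)$. We call the positive rewards $m_e$, or the curvatures $\beta_e$, *comparable* if their ratios are bounded by a fixed polynomial in $n$. The *exponent* of a task is the infimum of all $\gamma$ for which $\mathrm{poly}(n)\,\varepsilon^{-\gamma}$ pieces or queries suffice. We obtain the following exponents.

| Instances | Pieces to approximate $R$ | Queries for a $(1-\varepsilon)$-optimal contract |
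|---|---|---|
| all | $3/4$ | between $2/3$ and $3/4$ |
| comparable rewards | $2/3$ | $2/3$ |
| comparable curvatures | $1/3$ | $1/4$ |

**The reward curve.** One bisection algorithm attains all three exponents for $R$, using only best-response queries (Theorem 3.5). Cut-based rank functions show that none of them can be lowered (Theorem 5.1).

**Approximate contracts.** On every polymatroid, $O(n^{7/4}\varepsilon^{-3/4}\log^2(1/\varepsilon))$ queries find a $(1-\varepsilon)$-optimal contract (Corollary 3.6). So adaptivity lowers the exponent of [10], at the price of a polynomial factor in $n$. For equal curvatures, $O(n^4\varepsilon^{-1/4}\log^2(1/\varepsilon))$ queries suffice (Theorem 4.1).

**Hardness.** The exponents $1/4$ and $2/3$ are optimal for randomized algorithms with best-response and rank queries. Under the Strong Exponential Time Hypothesis (SETH), they are also optimal for the running time on explicit instances (Theorem 5.2).

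**Techniques.** We give activity $e$ the *mass* $1/\beta_e$ and sort the activities by marginal utility. For every $s$, the effort on the top $s$ units of mass never decreases with the share, although individual efforts may oscillate. This *profile* can be read off a best response. Two responses therefore certify how far the reward between them is from affine, and monotonicity limits how many certificates can be large.

For the lower bounds, a replication step produces many translated copies of an instance. Iterating it creates $B^k$ windows of shares from roughly $B$ elements, for fixed $k$. We then make the principal's utility nearly equal across all windows, and encode a formula in them or hide a better contract in one of them.

**Related work.** Exponentially long solution paths are known for support vector machines [6] and the Lasso [11], and two-parameter minimum cuts can be equally complex [1]. Giesen, Müller, Laue, and Swiercy [7] show that $\Theta(\delta^{-1/2})$ points approximate a concavely parameterized path with error $\delta$ in the objective; see also [11]. Here that objective is the agent's utility. An error $\delta$ in it controls the reward only to order $\sqrt\delta$, which again gives $1/\varepsilon$.

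Serre [12] proves for hard spheres that only polynomially many collisions change velocities substantially. Lemma 3.4 is in that spirit, and its potential resembles Glimm's interaction potential [8].

Our replication step is a many-copy form of the translation extension of [10], and our gadgets play the role of their combs. Hiding one perturbed set in an equal-revenue instance is due to Dütting, Feldman, Gal-Tzur, and Rubinstein [5]. What our constructions add is control of the size of the numbers, precise enough to match the upper bounds.

## 2 Preliminaries

**Contract model.** Let $f$ be a normalized, monotone, submodular function on a set $E$ of $n$ activities, and let
$$\mathcal P(f)=\{x\ge0: x(S)\le f(S)\text{ for all }S\subseteq E\},$$
where $x(S)=\sum_{e\in S}x_e$. An instance consists of $f$, rewards $m_e\ge0$, and curvatures $\beta_e>0$. For $\alpha\ge0$, the *best response* $x(\alpha)$ maximizes $\alpha m^\top x-\sum_e\beta_ex_e^2/2$ over $\mathcal P(f)$. Write
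$$R(\alpha)=m^\top x(\alpha),\qquad C(\alpha)=\tfrac12\textstyle\sum_e\beta_ex_e(\alpha)^2,\qquad U(\alpha)=(1-\alpha)R(\alpha),$$
and $\mathrm{OPT}=\max_{[0,1]}U$. We assume $R\not\equiv0$.

The *mass* of $e$ is $b_e=1/\beta_e$. Let $\nu=b(E)/b_{\min}$, so that $\nu=n$ for equal curvatures. Let $\chi$ be the ratio of the largest to the smallest positive $m_e$.

A *query* at $\alpha$ returns the vector $x(\alpha)$. Algorithms know $m$ and $\beta$. Throughout, $0<\varepsilon\le1/4$. An *$\varepsilon$-approximation* is a piecewise affine function $\hat R$ with $|\hat R-R|\le\varepsilon R$ on $[\varepsilon,1]$. A *cut form* represents $f$ as a directed cut function plus a modular function, with rational data.

**Known facts.** The *marginals* are $\rho_e=\alpha m_e-\beta_ex_e$. The *level sets* are the sets $\{e:\rho_e\ge\theta\}$ with $\theta>0$. We use four results of [10].

- **(F1)** A point $x\in\mathcal P(f)$ is the best response if and only if $\rho\ge0$ and $x(A)=f(A)$ for every level set $A$.
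- **(F2)** The map $x(\cdot)$ is continuous and piecewise affine, with finitely many pieces.
- **(F3)** Some optimal share is at most $1/2$.
- **(F4)** A best response takes $\mathrm{poly}(n)$ rank queries and arithmetic operations. For cut forms with positive rational rewards and curvatures, it takes polynomial time.

**Blocks.** A *block* is a maximal set of elements with the same positive marginal. Elements with marginal zero are *free*. For $\alpha>0$, put $p_e=\rho_e/\alpha\in[0,m_e]$. For $e$ in a block $D$, put $w_e=w_D=x(D)/b(D)$, and put $w_e=0$ for free $e$. Let
$$K(\alpha)=\sum_{\text{blocks }D}\frac{x(D)^2}{b(D)}.$$
A share is *generic* if, near it, $x$ is affine and the order of the numbers $0$ and $\rho_e$ is constant. By (F2), all but finitely many shares are generic. The next lemma is proved in Appendix A.

**Lemma 2.1.** *We have $K\le2C\le\alpha R$. At generic shares,*
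$$p_e'=w_e/\alpha^2,\qquad \alpha^2R'=2C-K,\qquad C'=\alpha R'.$$
*In particular, $p_e$ and $R$ are nondecreasing, $R'\le R/\alpha$, and $R/\alpha$ is nonincreasing.*

## 3 Approximating the reward curve

Since $C$ is Lipschitz on bounded intervals, Lemma 2.1 attributes all rapid oscillation of $R'$ to $K$. We express $K$ through a monotone object. The proofs for this section are in Appendix B.

Lay out the blocks at $\alpha$ along the real line, starting at $0$, by decreasing marginal. Block $D$ occupies an interval of length $b(D)$. The *profile* $Y_\alpha$ is the continuous function that vanishes on $(-\infty,0]$, has slope $w_D$ on the interval of $D$, and is constant after the last block. Thus
$$Y_\alpha(b(A))=f(A)\ \text{ for every level set }A,\qquad \int (Y_\alpha')^2=K(\alpha).$$

**Lemma 3.1.** *For every $s$, the value $Y_\alpha(s)$ is nondecreasing in $\alpha$.*

Fix a *range* $[a,2a]$ and put $\bar R=R(2a)\le2R(a)$. For $J=[\alpha_1,\alpha_2]\subseteq[a,2a]$, let $\operatorname{dev}(J)$ be the largest distance on $J$ between $R$ and its chord.

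The first certificate weighs the movement of each element by the growth of the profile at its position. Put $Z_J=Y_{\alpha_2}-Y_{\alpha_1}\ge0$ and, for $p>0$,
$$\eta_J(p)=\max\big\{Z_J(s):\ b(\{e:p_e(\alpha_1)>p\})\le s\le b(\{e:p_e(\alpha_2)\ge p\})\big\}.$$
Define
$$\operatorname{err}(J)=\sum_e\int_{p_e(\alpha_1)}^{p_e(\alpha_2)}\eta_J(p)\,dp .$$
As $\eta_J$ is a step function with $O(n)$ steps, $\operatorname{err}(J)$ is computable from the two responses at the ends of $J$.

**Lemma 3.2.** $\operatorname{dev}(J)\le4\operatorname{err}(J)+6\bar R\,|J|^2/a^2$.

**Lemma 3.3.** *For every family of nonoverlapping intervals $J\subseteq[a,2a]$,*
$$\sum_J\operatorname{err}(J)^{3/4}=O(n^{7/4}\bar R^{3/4}),\qquad \sum_J\operatorname{err}(J)^{2/3}=O(n^{5/3}\chi^{1/3}\bar R^{2/3}).$$

The second certificate uses the area under the profile. Put
$$\Pi(\alpha)=\int_0^{b(E)}Y_\alpha(s)\,ds,\qquad \tau(J)=\frac{4\,(\Pi(\alpha_2)-\Pi(\alpha_1))^2}{a^2\,b_{\min}^3}.$$

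**Lemma 3.4.** *The total variation of $R'$ in the interior of $J$ is at most $\tau(J)$, so $\operatorname{dev}(J)\le\tau(J)|J|$. For nonoverlapping intervals $J\subseteq[a,2a]$,*
$$\sum_J\sqrt{\tau(J)}\le2\nu^{3/2}\sqrt{2\bar R/a}.$$

For equal curvatures, even the *square roots* of the jumps of $R'$ in a range therefore sum to $O(n^{3/2}\sqrt{\bar R/a})$, however many jumps there are.

Bisecting each range until a certificate is small gives the main upper bound.

**Theorem 3.5.** *A deterministic algorithm computes an $\varepsilon$-approximation with*
$$O\Big(\min\big\{n^{7/4}\varepsilon^{-3/4},\ n^{5/3}\chi^{1/3}\varepsilon^{-2/3},\ \nu\,\varepsilon^{-1/3}\big\}\cdot\log^2(1/\varepsilon)\Big)$$
*queries and pieces, using $\mathrm{poly}(n)$ arithmetic operations per query.*

**Corollary 3.6.** *A $(1-\varepsilon)$-optimal contract can be found within the same bounds.*

## 4 Faster contracts for comparable curvatures

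The principal does not need the whole curve. Near an optimal share, $U$ is a concave parabola plus a perturbation with slope $O(\tau)$. Choosing the vertex of the parabola loses only $O(\tau^2/R)$, so we may stop bisecting once $\tau\approx\sqrt\varepsilon\,R$.

The bound of Lemma 3.4 deteriorates for small shares. We compensate by discarding intervals that cannot contain an optimum. The proof is in Appendix C.

**Theorem 4.1.** *A deterministic algorithm finds a $(1-\varepsilon)$-optimal contract with $O(n^2\nu^2\varepsilon^{-1/4}\log^2(1/\varepsilon))$ queries, using $\mathrm{poly}(n)$ arithmetic operations per query.*

By (F4), these query bounds also give approximation schemes on cut forms with the same exponents in the running time.

## 5 Lower bounds

The three exponents of Theorem 3.5 cannot be improved, even with full knowledge of the instance. The proofs for this section are in Appendix D.

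**Theorem 5.1.** *Let $\gamma^*=3/4$ for the class of all instances, $\gamma^*=2/3$ for instances with $\chi\le2$, and $\gamma^*=1/3$ for instances with equal curvatures. There are no constants $d$ and $\gamma<\gamma^*$ such that all instances of the class have $\varepsilon$-approximations with $O(n^d\varepsilon^{-\gamma})$ pieces.*

Recall that SETH [9] asserts that for every $\delta>0$ there is an $\ell$ such that $\ell$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$.

**Theorem 5.2.** *Let $\gamma^*=1/4$ for instances with equal curvatures and $\gamma^*=2/3$ for instances with $\chi\le2$. Fix constants $d$ and $\gamma<\gamma^*$.*

1. *No randomized algorithm finds a $(1-\varepsilon)$-optimal contract on the class with probability $2/3$ using $O(n^d\varepsilon^{-\gamma})$ best-response and rank queries.*
2. *Under SETH, no deterministic algorithm finds one in time $O(|I|^d\varepsilon^{-\gamma})$, where $|I|$ is the encoding length of an instance of the class given by a cut form.*

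## 6 Conclusion and open problems

Up to factors polynomial in $n$ and $\log(1/\varepsilon)$, a polymatroid instance shows only $\varepsilon^{-3/4}$ breakpoints at accuracy $\varepsilon$. The worst case requires both rewards and curvatures to span many scales.

We have not determined the exponent of contract design for unrestricted instances. Our construction for $3/4$ produces many visible breakpoints, but does not make them all nearly optimal for the principal. We have also not optimized the dependence on $n$. The general bound improves on $O(1/\varepsilon)$ only when $\varepsilon$ is below roughly $n^{-7}$.

## A Omitted proofs for Section 2

*Proof of Lemma 2.1.* Cauchy–Schwarz on each block gives $K\le2C$. Since $x\ge0$ and $\rho\ge0$, we have $2C\le\alpha R$.

Near a generic share, each block $D$ is the difference of two fixed level sets. By (F1), $x(D)$ is constant there. Summing $x_e=\alpha b_e(m_e-p_e)$ over $D$ shows that $p_e$ equals a constant minus $w_D/\alpha$. So $p_e'=w_e/\alpha^2$, which also holds for free elements. It follows that $\alpha x_e'=x_e-b_ew_e$.

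Moreover, $\rho^\top x'=0$, because $\rho$ is constant on blocks and zero elsewhere. Hence $\alpha R'=\sum_e\beta_ex_ex_e'=C'$, and
$$\alpha^2R'=\sum_e\beta_ex_e(x_e-b_ew_e)=2C-K.\qquad\square$$

## B Omitted proofs for Section 3

### B.1 The profile

*Proof of Lemma 3.1.* Fix $s\ge0$ and let
$$Q(\alpha)=\max\Big\{\sum_ep_e(\alpha)y_e:\ 0\le y\le b,\ y(E)\le s\Big\}.$$
Put $t(S)=\sum_{e\in S}b_em_e$. For every share $\alpha'>0$ and every set $S$,
$$\sum_{e\in S}b_ep_e(\alpha')=t(S)-\frac{x(\alpha')(S)}{\alpha'}\ \ge\ t(S)-\frac{f(S)}{\alpha'},$$
with equality if $S$ is a level set at $\alpha'$.

The greedy solution for $Q(\alpha)$ fills the blocks in order. It has the form $y_e=b_e\Pr[e\in A]$, where $A$ is a random level set at $\alpha$ taking at most two consecutive values, and $\mathbb E f(A)=Y_\alpha(s)$. Using the same $y$ at $\alpha'$ gives
$$Q(\alpha')-Q(\alpha)\ge(1/\alpha-1/\alpha')\,Y_\alpha(s).$$
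Exchange $\alpha$ and $\alpha'$ and add. For $\alpha<\alpha'$, this yields $Y_\alpha(s)\le Y_{\alpha'}(s)$. $\square$

Put $\kappa=\sqrt{2a\bar R}$. On the range $[a,2a]$ we have $K\le\kappa^2$, so Cauchy–Schwarz gives
$$0\le Y_\alpha(s')-Y_\alpha(s)\le\kappa\sqrt{s'-s}\qquad(s\le s').\tag{B.1}$$

### B.2 The first certificate

*Proof of Lemma 3.2.* Let $g(\alpha)=\sum_ew_e(\alpha)\,\eta_J(p_e(\alpha))$, omitting free elements. It takes finitely many values on the generic shares of $J$. Let $\alpha_0$ be a generic share that minimizes it.

For generic $\alpha\in J$, put $z=Y_\alpha-Y_{\alpha_0}$. Then $|z|\le Z_J$ by Lemma 3.1, and
$$K(\alpha)-K(\alpha_0)=\int z'\,Y_\alpha'+\int z'\,Y_{\alpha_0}'.$$
A block $D$ at $\alpha$ with interval $[s^-,s^+]$ contributes $w_D(z(s^+)-z(s^-))$ to the first integral. Let $p$ be the common value of $p_e(\alpha)$ on $D$. As all $p_e$ are nondecreasing, $s^-$ and $s^+$ lie in the interval that defines $\eta_J(p)$. So the first integral is at most $2g(\alpha)$ in absolute value. Likewise the second is at most $2g(\alpha_0)$. Thus $|K(\alpha)-K(\alpha_0)|\le4g(\alpha)$.

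By Lemma 2.1,
$$\alpha^2\big(R'(\alpha)-R'(\alpha_0)\big)=2\big(C(\alpha)-C(\alpha_0)\big)-(\alpha^2-\alpha_0^2)R'(\alpha_0)-\big(K(\alpha)-K(\alpha_0)\big).$$
Since $0\le C'\le\bar R$ and $0\le R'\le\bar R/a$, we get
$$|R'(\alpha)-R'(\alpha_0)|\le6\bar R|J|/a^2+4g(\alpha)/\alpha^2 .$$
Finally, $\operatorname{dev}(J)\le\int_J|R'-R'(\alpha_0)|$, and $p_e'=w_e/\alpha^2$ gives $\int_Jg/\alpha^2=\operatorname{err}(J)$. $\square$

*Proof of Lemma 3.3.* Let $\mu$ be a positive value among the $m_e$, and let $\mu^-$ be the next smaller value, or $0$. For $\delta\in\{\frac12,\frac14,\dots\}$, call
$$I=(\mu^-,\mu)\cap\big(\mu(1-2\delta),\ \mu(1-\delta)\big]$$
a *band*. The bands cover $(0,\max_em_e]$ up to finitely many points. Fix a nonempty band, and let $E_\mu=\{e:m_e\ge\mu\}$.

We first locate the band in the profile. Let $p\in I$ and $\alpha\in[a,2a]$, and let $A$ be $\{e:p_e(\alpha)\ge p\}$ or $\{e:p_e(\alpha)>p\}$. Then $A\subseteq E_\mu$, and $x(E_\mu)\le\bar R/\mu$. Each $e\in E_\mu\setminus A$ has $x_e=\alpha b_e(m_e-p_e)\ge ab_e\mu\delta$. Therefore
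$$b(A)\in\mathcal M:=[\,b(E_\mu)-\ell,\ b(E_\mu)\,],\qquad \ell:=\frac{\bar R}{a\mu^2\delta}.$$
Note that $\kappa\sqrt\ell=(\bar R/\mu)\sqrt{2/\delta}$. As $Y_\alpha(b(A))=x(A)\le\bar R/\mu$, inequality (B.1) gives $0\le Y_\alpha\le2\kappa\sqrt\ell$ on $\mathcal M$. By Lemma 3.1,
$$\sum_J\int_{\mathcal M}Z_J\le2\kappa\ell^{3/2}.\tag{B.2}$$

Let $\zeta_J=\max_{\mathcal M}Z_J\le2\kappa\sqrt\ell$, and let $\Delta_J=\sum_e|I\cap[p_e(\alpha_1),p_e(\alpha_2)]|$. The band contributes at most $\Delta_J\zeta_J$ to $\operatorname{err}(J)$, and $\sum_J\Delta_J\le n\mu\delta$.

For the first bound, (B.1) gives $|Z_J(s)-Z_J(s')|\le\kappa|s-s'|^{1/2}$. So $Z_J\ge\zeta_J/2$ on a subinterval of $\mathcal M$ of length $\zeta_J^2/(8\kappa^2)\le\ell/2$. With (B.2), this gives $\sum_J\zeta_J^3\le32(\kappa\sqrt\ell)^3$. By Hölder's inequality,
$$\sum_J(\Delta_J\zeta_J)^{3/4}\le\Big(\sum_J\Delta_J\Big)^{3/4}\Big(\sum_J\zeta_J^3\Big)^{1/4}=O\big((n\bar R)^{3/4}\delta^{3/8}\big).$$

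For the second bound, $x_e\le\alpha b_em_e$ shows that all profiles have slopes in $[0,\lambda]$, where $\lambda=2a\chi\mu$. Here $\lambda\ell=2\chi\bar R/(\mu\delta)\ge2\kappa\sqrt\ell$. So $Z_J\ge\zeta_J/2$ on a subinterval of $\mathcal M$ of length $\zeta_J/(2\lambda)\le\ell/2$. Now (B.2) gives $\sum_J\zeta_J^2\le8\lambda\kappa\ell^{3/2}$, and
$$\sum_J(\Delta_J\zeta_J)^{2/3}\le\Big(\sum_J\Delta_J\Big)^{2/3}\Big(\sum_J\zeta_J^2\Big)^{1/3}=O\big(\chi^{1/3}(n\bar R)^{2/3}\delta^{1/6}\big).$$

The powers $3/4$ and $2/3$ are subadditive. Summing over $\delta$ and over the at most $n$ values $\mu$ proves both claims. $\square$

### B.3 The second certificate

*Proof of Lemma 3.4.* Let $\alpha$ be interior to $J$, and let $Y_-\le Y_\alpha\le Y_+$ be the one-sided limits of the profile at $\alpha$. By continuity, every level set at $\alpha$ is a level set at nearby shares. So $z_\pm=\pm(Y_\pm-Y_\alpha)\ge0$ vanishes at the ends of all blocks at $\alpha$. Hence $\int z_\pm'Y_\alpha'=0$, and
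$$K(\alpha\pm)=K(\alpha)+\int(z_\pm')^2 .$$

The function $z_\pm$ is affine on each block of the nearby shares on its side, and constant after the last one. On a block of length $l\ge b_{\min}$ with end values $z_0,z_1\ge0$,
$$\int(z_\pm')^2=\frac{(z_1-z_0)^2}{l}\le\frac{(z_1+z_0)^2}{l}=\frac4{l^3}\Big(\int z_\pm\Big)^2 .$$
Thus $|K(\alpha+)-K(\alpha-)|\le4(\Pi(\alpha+)-\Pi(\alpha-))^2/b_{\min}^3$.

By Lemma 2.1, the jump of $R'$ at $\alpha$ has size $|K(\alpha+)-K(\alpha-)|/\alpha^2$. Since $R'$ is piecewise constant and $\Pi$ is nondecreasing, summing over the jumps gives the first claim. The second follows from $0\le\Pi\le\kappa\, b(E)^{3/2}$, which holds by (B.1). $\square$

### B.4 Bisection

*Proof of Theorem 3.5.* Cover $[\varepsilon,1]$ by $O(\log(1/\varepsilon))$ ranges with $a=\frac12,\frac14,\dots$. In each range, bisect an interval $J$ unless $|J|\le\varepsilon a$, or Lemma 3.2 or 3.4 certifies $\operatorname{dev}(J)\le\varepsilon R(a)$. Return the chords. If $|J|\le\varepsilon a$, then $R(\alpha_2)\le(1+\varepsilon)R(\alpha_1)$ by Lemma 2.1. So the output is an $\varepsilon$-approximation.

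Each range has $O(\log(1/\varepsilon))$ depths. Consider the intervals that are split at one depth. Each has $|J|=\Omega(a\sqrt\varepsilon)$ or $\operatorname{err}(J)=\Omega(\varepsilon\bar R)$. There are $O(\varepsilon^{-1/2})$ of the first kind. By Lemma 3.3, the number of the second kind is both $O(n^{7/4}\varepsilon^{-3/4})$ and $O(n^{5/3}\chi^{1/3}\varepsilon^{-2/3})$.

Each split interval also has $\tau(J)|J|>\varepsilon\bar R/2$. By Lemma 3.4,
$$\sum_J(\tau(J)|J|)^{1/3}\le\Big(\sum_J\sqrt{\tau(J)}\Big)^{2/3}\Big(\sum_J|J|\Big)^{1/3}=O(\nu\bar R^{1/3}).$$
So their number is also $O(\nu\varepsilon^{-1/3})$. $\square$

*Proof of Corollary 3.6.* For $\alpha\le\varepsilon$ we have $U(\varepsilon)\ge(1-\varepsilon)U(\alpha)$. So a maximizer of $(1-\alpha)\hat R(\alpha)$ on $[\varepsilon,1]$ is $(1-3\varepsilon)$-optimal. Replace $\varepsilon$ by $\varepsilon/3$. $\square$

## C Omitted proofs for Section 4

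*Proof of Theorem 4.1.* Process the ranges with $a=\frac14,\frac18,\dots$, ending with the first $a\le\varepsilon$. Each range is processed in rounds. A round has a list of intervals of a common length $h$, initially just $[a,2a]$, and does the following.

1. Query all endpoints. Discard $[\alpha_1,\alpha_2]$ if $(1-\alpha_1)R(\alpha_2)$ is less than the best utility seen so far.
2. For each survivor $J$ with $h\le\varepsilon$ or $\tau(J)\le\sqrt\varepsilon R(a)/2$, let $\tilde U$ be $1-\alpha$ times the chord of $R$. Query a maximizer $\hat\alpha$ of $\tilde U$ on $J$.
3. Halve the other survivors to form the next list.

The algorithm returns the best queried share.

**Correctness.** Let $\alpha^*$ maximize $U$ over the union of the ranges. By (F3) and the monotonicity of $R$, we have $U(\alpha^*)\ge(1-\varepsilon)\mathrm{OPT}$. An interval containing $\alpha^*$ is never discarded, so some such interval $J$ reaches step 2. We may assume that $\alpha^*$ is interior to $J$. If $h\le\varepsilon$, then $U(\alpha_2)\ge(1-2\varepsilon)U(\alpha^*)$.

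Otherwise, write $\tau=\tau(J)$ and let $s$ be the slope of the chord. Then $|R'-s|\le\tau$ on $J$, so $U-\tilde U$ is $2\tau$-Lipschitz. The left derivative of $U$ at $\alpha^*$ is nonnegative, which gives $s\ge R(\alpha^*)-\tau\ge R(\alpha^*)/2$. As $\tilde U''=-2s$,
$$U(\alpha^*)-U(\hat\alpha)\le2\tau|\alpha^*-\hat\alpha|-s(\alpha^*-\hat\alpha)^2\le\frac{\tau^2}{s}\le\frac{\varepsilon R(\alpha^*)}2\le\varepsilon U(\alpha^*).$$
So the output is $(1-3\varepsilon)$-optimal, and we rescale $\varepsilon$.

**Number of queries.** It suffices to show that a round halves $O(n^2\nu^2\varepsilon^{-1/4})$ intervals. Let $\alpha<\alpha'$ be right endpoints of two survivors of the round, and let $\Delta$ denote increments from $\alpha$ to $\alpha'$.

Survival gives $(1-\alpha')R(\alpha')\le(1-\alpha+h)R(\alpha)$. Since $h\le\Delta\alpha$ and $\alpha'\le1/2$, this implies $\Delta R\le4\bar R\,\Delta\alpha$. Adding the first-order optimality conditions of the two responses gives $\Delta\rho^\top\Delta x\ge0$, that is, $\sum_e\beta_e(\Delta x_e)^2\le\Delta\alpha\,\Delta R$. Hence
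$$\beta_e|\Delta x_e|\le\sigma\,\Delta\alpha,\qquad\sigma:=2\sqrt{\bar R/b_{\min}}.\tag{C.1}$$

Call a pair $\{e,g\}$ *fast* if $|m_e-m_g|>2\sigma$. By (C.1), for such a pair $\rho_e-\rho_g$ is strictly monotone along the right endpoints of the survivors. The free set only shrinks. So the survivors form at most $n^2+1$ consecutive runs, in each of which the right endpoints have the same free set and the same sign of $\rho_e-\rho_g$ for all fast pairs.

Now let $\alpha$ and $\alpha'$ be the first and last right endpoint of a run. Integrating the profile block by block gives
$$\Pi=\frac12\sum_{e\text{ not free}}x_e\Big(b(E)+\sum_gb_g\operatorname{sgn}(\rho_e-\rho_g)\Big).$$
Consequently,
$$\Delta\Pi\le b(E)\sum_e|\Delta x_e|+\sum_{\{e,g\}}b_eb_g\,\big|\beta_ex_e(\alpha)-\beta_gx_g(\alpha)\big|,$$
where the last sum runs over the pairs whose sign differs at $\alpha$ and $\alpha'$. Such a pair contains no free element and is not fast. By (C.1), it satisfies $|\rho_e(\alpha)-\rho_g(\alpha)|\le4\sigma a$. Hence $|\beta_ex_e(\alpha)-\beta_gx_g(\alpha)|\le8\sigma a$.

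Thus $\Delta\Pi\le5\,b(E)^2\sigma a$. Apart from its first interval, a run therefore has $\sum_J\sqrt{\tau(J)}\le20\nu^2\sqrt{\bar R}$. A halved interval has $\sqrt{\tau(J)}>\varepsilon^{1/4}\sqrt{\bar R}/2$. So each run contains at most $1+40\nu^2\varepsilon^{-1/4}$ halved intervals. $\square$

## D Omitted proofs for Section 5

### D.1 Systems

As in [10], we first drop the sign constraints and restore them at the end. A *system* has elements with masses $b_e>0$, *slopes* $m_e\in\mathbb R$, and weights $\omega_e\in\mathbb R$, together with capacitated arcs. For a *time* $u\in\mathbb R$ and arc flows $0\le\varphi\le\mathrm{cap}$, put
$$x_e=\omega_e+\varphi(\text{arcs leaving }e)-\varphi(\text{arcs entering }e),\qquad\rho_e=um_e-x_e/b_e.$$
The flow is a *solution* if every arc $(e,g)$ is saturated when $\rho_e>\rho_g$ and empty when $\rho_e<\rho_g$.

These are the optimality conditions for maximizing $u\,m^\top x-\sum_ex_e^2/(2b_e)$ over all flows. So solutions exist, $x(u)$ and $\rho(u)$ are unique, and the reward $R(u)=m^\top x(u)$ is nondecreasing.

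The *offset* of $e$ is $H_e=(|\omega_e|+\mathrm{cap}(e))/b_e$, where $\mathrm{cap}(e)$ is the total capacity of the arcs at $e$. Thus $|\rho_e(u)-um_e|\le H_e$.

We use three operations.

- A *disjoint union* adds the rewards.
- A *tilt* adds a constant to all slopes. It keeps the solutions and changes $R$ by a constant, since $x(E)=\omega(E)$.
- A *delay* by $a$ adds $ab_em_e$ to every $\omega_e$. It replaces $\rho(u)$ by $\rho(u-a)$, and $R(u)$ by $R(u-a)$ plus a constant.

**Lemma D.1 (embedding).** *Suppose that $\Theta\ge0$, and that $m_e>0$ and $Tm_e\ge\Theta+H_e$ for all $e$. Then*
$$f(S)=\operatorname{cut}(S)+\sum_{e\in S}\big(\omega_e+b_e(Tm_e-\Theta)\big)$$
*is a rank function. For $u\ge0$ with $\rho(u)\ge-\Theta$, the instance $(f,m,1/b)$ has best response $x_e(u)+b_e(Tm_e-\Theta)$ at the share $T+u$. Its reward there is $R(u)$ plus a constant, and is at most $(T+u)\sum_eb_em_e^2$.*

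*Proof.* Every marginal value of $e$ in $f$ is at least $b_e(Tm_e-\Theta-H_e)\ge0$. So is the coordinate $\tilde x_e$ of the proposed response. For a solution $\varphi$,
$$f(S)-\tilde x(S)=\sum_{\text{arcs leaving }S}(\mathrm{cap}-\varphi)+\sum_{\text{arcs entering }S}\varphi\ \ge0.\tag{D.1}$$
The marginals of $\tilde x$ are $\rho(u)+\Theta\ge0$, and (D.1) vanishes on their level sets. Apply (F1). The last claim follows from $\tilde x_e\le(T+u)b_em_e$. $\square$

At the end of each construction we divide all curvatures by $4T$. Time $u$ then corresponds to the share $\alpha=(T+u)/(4T)$, and $[0,T]$ corresponds to $[\frac14,\frac12]$.

For $A\subseteq\mathbb R$, let $|A|_u$ be the length of $A\cap(-\infty,u]$.

**Lemma D.2 (rack).** *Let $A\subseteq[0,L]$ be a union of disjoint closed intervals $J_i$, and let $b,y>0$. There is a system with reward $2by^2|A|_u$, masses $b$, and offsets at most $3yL$. It has one* head *of slope $2y$, and one* tooth *of slope $0$ for each interval.*

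*Proof.* Let $\theta(u)=2yu-y|A|_u$, which is strictly increasing. Give the head weight $0$ and tooth $i$ weight $-b\,\theta(\min J_i)$. Add an arc of capacity $by|J_i|$ from the head to tooth $i$, and send the flow $by|J_i|_u$ along it.

The head then has marginal $\theta(u)$, and tooth $i$ has marginal $\theta(\min J_i)+y|J_i|_u$. The head is below the tooth before $J_i$, level with it on $J_i$, and above it afterwards. So this flow is a solution. $\square$

We call $2by^2$ the *height* of the rack.

**Lemma D.3 (replication).** *Consider a system with all slopes at least $\mu$, and put $\pi=\sum_eb_e(m_e-\mu)$. Let $B\ge2$ be an integer, and let $P>L>0$ and $H,v,b>0$ satisfy*
$$v(P-L)\ge2H+P\pi/b.\tag{D.2}$$
*Add* lines *$h_1,\dots,h_{B-1}$ with mass $b$, slope $\mu-v$, and weights $-b\big(H+v((i-1)P+L)\big)$. Add arcs $(e,h_i)$ of capacity $Pb_e(m_e-\mu)$ for all old elements $e$. Arcs $(h_i,h_{i'})$ with $i<i'$ may be added with any capacities.*

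*Let $z\in\{0,\dots,B-1\}$, and let $u\in[0,L]$ satisfy $|\rho_e(u)-\mu u|\le H$ for all $e$. At time $zP+u$, the following hold.*

1. *The old elements have marginals $\rho_e(u)+\mu zP$, and the old arcs carry their flow from time $u$.*
2. *The lines with $i\le z$ are weakly below all old elements, whose arcs to them are saturated. The other lines are weakly above all old elements. All other new arcs are empty.*
3. *The reward is $R(u)+zG$ plus a constant, where $G=P\sum_eb_e(m_e-\mu)(m_e-\mu+v)$.*

*If all old offsets are at most $H$, this also holds for $z=0$, $u<0$ and for $z=B-1$, $u>L$.*

*Proof.* The described flow raises $x_e$ by $zPb_e(m_e-\mu)$ and lowers $x_{h_i}$ by $P\pi$ for $i\le z$. This gives the old marginals, the reward, and
$$\rho_{h_i}-\mu(zP+u)=H+v\big((i-1-z)P+L-u\big)+\mathbf 1[i\le z]\,P\pi/b.\tag{D.3}$$
For an old element, the corresponding quantity is $\rho_e(u)-\mu u\in[-H,H]$. For $i>z$ and $u\le L$, (D.3) is at least $H$. For $i\le z$ and $u\ge0$, it is at most $-H$ by (D.2). It also increases with $i$. So the flow is a solution.

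For $z=0$, only $\rho_e(u)-\mu u\le H$ is needed. For $z=B-1$, only $\rho_e(u)-\mu u\ge-H$ is needed. For $u<0$ and $u>L$, respectively, these follow from $m_e\ge\mu$ and $H_e\le H$. $\square$

### D.2 The exponent 3/4

Elements of slope exactly $\mu$ contribute nothing to $\pi$. We exploit this by always replicating along the slope of the most recent lines.

*Proof of Theorem 5.1 for the class of all instances.* Fix $k$ and let $D$ be a large integer. Implied constants may depend on $k$. Start from the rack with $A=[1,2]$ and $b=y=1$, tilted by $1$. Put $L_0=3$ and *mark* the interval $[0,3]$. On it, the reward has distance at least $1/2$ from every affine function.

We perform $k$ replications with $B=D^3$ and maintain three properties after step $j$.

- The lines of step $i\le j$ have slope $D^{-i-1}$ and total mass $O(D^{2i+2})$.
- There are $D^{3j}$ disjoint marked intervals in $[0,L_j]$, where $L_j=\Theta(D^{4j})$. On each, the reward is a translate of the initial reward.
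- At marked times, all marginals are $O(D^{-j}L_j)$ in absolute value.

In step $j$, take $\mu=D^{-j}$, $v=D^{-j}-D^{-j-1}$, and $L=L_{j-1}$. The lines of step $j-1$ have slope $\mu$, so $\pi=O(D^{j-1})$. For the marked times we can take $H=O(D^{1-j}L)$. Then (D.2) holds with $P=c_jDL$ and $b=c_jD^{2j-1}$, for a large constant $c_j$. Put $L_j=BP$ and mark all copies of marked intervals. Lemma D.3 and (D.3) give the three properties.

A line of step $j$ starts with offset $O(D^{-j}L_j)$. Each step $j$ adds at most $L_jm_e$ to the offset of an old element $e$. So in the end $H_e=O(DL_km_e)$ for all $e$. Moreover, $m_e\ge D^{-k-1}$ and $\sum_eb_em_e^2=O(1)$.

Lemma D.1 therefore applies at all marked times, with $\Theta=O(D^{-k}L_k)$ and $T$ a large constant times $DL_k$. The reward at these times is $O(D^{4k+1})$. For a suitable $\varepsilon$ of order $D^{-4k-1}$, no piece of an $\varepsilon$-approximation covers a marked interval. So $D^{3k}$ pieces are needed, while $n=O(D^3)$.

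For $\gamma<3/4$ and large $k$, we have $3k>3d+\gamma(4k+1)$. Letting $D\to\infty$ proves the claim. $\square$

### D.3 Gadgets

The remaining bounds need control of the reward between the copies. We treat equal curvatures, case (C), and comparable rewards, case (R), together.

Fix $k$, let $B$ be a large perfect square, and put $N=B^k$. Write $X\lesssim X'$ for $X\le X'(\log B)^{O(1)}$. Implied constants may depend on all fixed parameters, including $k$. Put $L_j=3(9B)^j$ and
$$\text{(C)}\quad M_j=1,\ \ W_j=B^{j+1},\qquad\qquad\text{(R)}\quad M_j=B^{j/2},\ \ W_j=B.$$
In both cases $BM_jW_{j+1}=M_{j+2}W_{j+2}$.

The *window* of level $k$ is $[0,L_k]$. A window of level $j+1$ that starts at $a$ has $B$ children of level $j$. They have length $L_j$ and start at $a+3(B+z)L_j$, for the *digits* $z=0,\dots,B-1$. All children lie in the middle third of their parent.

The *address* of a window is its sequence of digits. A *subcube* is a set of addresses obtained by fixing some digits. There are $N$ windows $[a,a+3]$ of level $0$, and we call the times $a+2$ *probes*.

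A *gadget of level $j$* is a system with rational data and the following properties.

- It has $\lesssim B$ elements, with masses in $[1,M_j]$.
- It satisfies $0\le m_e\lesssim W_j$, $\ H_e\lesssim W_jL_j$, and $\sum_eb_em_e\lesssim M_{j+1}W_{j+1}$.
- Its reward is a constant plus $s\,|[0,L_j]|_u+F(u)$. Here $0\le s\lesssim M_jW_j^2$, and the *signal* $F$ vanishes outside $(0,L_j)$.

**Lemma D.4.** *Let $j<k$. Let $\psi$ be continuous, zero outside $(0,L_j)$, and affine on each third of $[0,L_j]$. Let its slopes be rationals with $\lesssim1$ bits and absolute value $\lesssim M_jW_j^2$. Let $\mathcal Z$ be a subcube of addresses of level $j$. One can construct in polynomial time a gadget of level $k$ whose signal is*

- *$\psi(u-a)$ on each window $[a,a+L_j]$ with address in $\mathcal Z$,*
- *zero on the other windows of level $j$, and*
- *nonpositive elsewhere.*

*Proof.* A positive rational $i/i'=ii'/i'^2$ with $\lesssim1$ bits is a sum of $\lesssim1$ rational squares, by the binary expansion of $ii'$. So a union of $\lesssim1$ racks realizes any such height with rational data. We call this union a rack as well.

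For level $j$, let $s=\max|\psi'|$. On each third of $[0,L_j]$, take a rack of mass $M_j$ and height $s+\psi'$. This is a gadget with signal $\psi$.

Now take a gadget of level $i<k$ with parameters $s$ and $F$. Write $L=L_i$, $L'=L_{i+1}$, and $a_z=3(B+z)L$. All new elements have mass $M_{i+1}$.

If $\mathcal Z$ fixes the next digit to $z$, delay by $a_z$ and add a rack of height $s$ on $[0,L']\setminus(a_z,a_z+L)$. The result is a gadget of level $i+1$ with signal $F(u-a_z)$.

If the digit is free, apply Lemma D.3 with $2L$ in place of $L$, with $P=3L$ and $\mu=-1/P$, and with arcs of capacity $1$ between the lines. An integer $H\lesssim W_iL$ bounds all offsets and all $|\rho_e(u)-\mu u|$ on $[0,2L]$. We have
$$\pi\lesssim M_{i+1}W_{i+1}+BM_i\lesssim M_{i+1}W_{i+1}.$$
Choosing $v$ with equality in (D.2) gives $v\lesssim W_{i+1}$ and $s':=G/L\lesssim M_{i+1}W_{i+1}^2$.

Tilt so that the lines have slope $0$, and delay by $a_0$. Up to a constant, the reward is now
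$$R_1(u)=zG+s\,|[a_z,a_z+L]|_u+F(u-a_z)\qquad\text{on }[a_z,a_z+2L].$$
This formula extends to the left for $z=0$ and to the right for $z=B-1$. Since $R_1$ is nondecreasing, $s'\ge s$, and $R_1\le(z+1)G$ on the gap $[a_z+2L,a_{z+1}]$.

Let $A=\bigcup_z[a_z,a_z+L]$ and $A'=\bigcup_{z<B-1}[a_z+L,a_z+2L]$, and put
$$V(u)=s|A|_u+(s'-s)|A'|_u.$$
Add racks of heights $s$ and $s'-s$ on the closures of $[0,L']\setminus A$ and $[0,L']\setminus A'$, respectively. Their total reward is $s'|[0,L']|_u-V(u)$. So the new signal is $R_1-V$.

This signal equals $F(u-a_z)$ on the $z$th child. It is nonpositive on $A'$, and also on the gaps, where $V=(z+1)G$. It vanishes outside $[a_0,a_{B-1}+L]$.

The step adds $\lesssim B$ elements. All slopes are now $\lesssim W_{i+1}$, and all offsets are $\lesssim W_{i+1}L'$. Only the old elements and the new heads have positive slope, and their total mass is $\lesssim BM_i$. Hence $\sum_eb_em_e\lesssim BM_iW_{i+1}=M_{i+2}W_{i+2}$, and we have a gadget of level $i+1$.

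There are at most $k$ steps, and each involves $\lesssim1$ distinct masses and slopes. So all numbers have $\lesssim1$ bits. $\square$

*Proof of Theorem 5.1 for the two restricted classes.* Apply Lemma D.4 with $j=0$, all digits free, and $\psi=1$ on $[1,2]$. On each of the $N$ windows of level $0$, the reward has distance at least $1/4$ from every affine function.

Tilt so that all slopes lie in $[W,2W]$, where $W_k\le W\lesssim W_k$. Embed with $\Theta=\max_eH_e$ and $L_k\le T\lesssim L_k$. On the windows, the reward is $\lesssim N\cdot BM_kW_k^2$. So $N$ pieces are needed for some $\varepsilon$ with $1/\varepsilon\lesssim N^3B^3$ in case (C), and with $1/\varepsilon\lesssim N^{3/2}B^3$ in case (R). Since $n\lesssim B=N^{1/k}$, the claim follows for large $k$. $\square$

### D.4 Following an equal-revenue curve

Fix integers $r\ge3$ and $\ell\ge1$, with $r=3$ in case (C), and let $k$ be a multiple of $r$. Put $c=2(r+\ell)+4$, which does not depend on $k$. Define
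$$T=N^{1+3/r}B^c,\qquad\Lambda=\begin{cases}N^2B^c&\text{in case (C),}\\ N^{1/2}B^c&\text{in case (R),}\end{cases}\qquad U_0=\tfrac94\Lambda T.$$

**Lemma D.5.** *Let $F$ be the total signal of $\lesssim B^\ell$ gadgets of level $k$ whose numbers have $\lesssim1$ bits. For large $B$, these gadgets can be extended and embedded, in polynomial time, to a cut-form instance of encoding length at most $B^c$. It has equal curvatures in case (C) and $\chi\le2$ in case (R). With $\alpha=(T+u)/(4T)$,*
$$U(\alpha)\le U_0+(1-\alpha)F(u)\quad\text{for all }\alpha\in[0,1],$$
$$U(\alpha)\ge U_0+(1-\alpha)(F(u)-3)\quad\text{at all probes }u.$$

*Proof.* Write $L=L_k$. The utility equals $U_0$ exactly when the reward equals
$$\Gamma(u)=\frac{9\Lambda T^2}{3T-u}.$$
This function is convex, and its tangent at $0$ is $3\Lambda T+\Lambda u$. Let $q(u)=3\Lambda T\sum_{i=2}^r(u/3T)^i$. On $[0,L]$, for large $B$,
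$$0\le\Gamma(u)-3\Lambda T-\Lambda u-q(u)\le\Lambda L(L/T)^r\le1,\qquad0\le q''\le\Lambda/T\le1.\tag{D.4}$$

We first build gadgets whose total signal $F_0$ follows $q$. Consider a window of level $j<k$ that starts at $a+y$, where its parent starts at $a$. On this window, let $t_j$ be the tangent of $q$ at $a+y$ minus the tangent at $a$. By (D.4), $0\le t_j\le(\Lambda/T)L_{j+1}^2$.

With $\xi=u-a-y$, the monomial $u^i$ contributes
$$(a+y)^i+i(a+y)^{i-1}\xi-a^i-ia^{i-1}(y+\xi)$$
to $t_j$. This expression is affine in $\xi$, and it has nonnegative coefficients as a polynomial in $a,y,\xi$. Both $a$ and $y$ are affine in the digits, with nonnegative coefficients.

Expand in the digits, and split each monomial according to the values of its at most $r$ digits. This writes $t_j$ as a sum of $O(B^r)$ terms. Each term is a nonnegative affine function of $\xi$, restricted to a subcube.

For each term, let $\psi$ agree with it on the middle third of $[0,L_j]$ and fall linearly to zero at both ends. Then $\psi$ is at most the term. Its slopes are $O((\Lambda/T)B^{j+2})\lesssim M_jW_j^2$, where case (R) uses $\Lambda/T\le B^{-k/2}$. Take one gadget from Lemma D.4 for each term.

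Let $u\in[0,L]$, and let $j$ be the lowest level of a window containing $u$. The terms of levels below $j$ contribute at most $0$ to $F_0(u)$. The others contribute at most $t_j+\dots+t_{k-1}$. Since $q(0)=q'(0)=0$, this sum telescopes to a tangent of $q$. Hence $F_0\le q$.

A probe lies in the middle third of every window containing it. So there $F_0$ equals the tangent of $q$ taken at distance $2$, and $F_0\ge q-2$ by (D.4).

Now take the union of these gadgets and the given ones, and let $s$ be the sum of their parameters. Tilt so that the slopes lie in $[W,2W]$, where $W_k\le W\lesssim W_k$, and put $\Theta=\max_eH_e$. By the choice of $c$, for large $B$,
$$s\le\Lambda,\qquad\sum_eb_em_e^2\le\Lambda,\qquad Tm_e\ge\Theta+H_e+1.\tag{D.5}$$
Lemma D.1 applies for all $u\ge0$. The embedded reward at $u=0$ is some $R_0\le\Lambda T$, which we can compute by (F4).

Define $\Lambda'$ by $R_0+(\Lambda-s)T+\Lambda'T=3\Lambda T$, so that $\Lambda'\ge\Lambda$. An isolated element with mass $b$, reward $m$, and rank $bm\,y$ contributes $bm^2\min(T+u,y)$ to the reward. Add isolated elements that contribute
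$$(\Lambda-s)\min(T+u,\,T+L)+\Lambda'\min(T+u,\,T).$$
In case (R), use two elements of reward $W$. In case (C), use unit masses and sums of squares. The two coefficients have $\lesssim B^{r+\ell}$ bits, so the encoding length is at most $B^c$.

On $[0,L]$, the total reward is $3\Lambda T+\Lambda u+F_0(u)+F(u)$, and (D.4) gives both claims. For $u>L$, the reward is $3\Lambda T+\Lambda L\le\Gamma(u)$. For $u<0$, monotonicity bounds it by $3\Lambda T+\Lambda'u\le\Gamma(u)$. $\square$

### D.5 Queries and running time

*Proof of Theorem 5.2.* We use Lemma D.5 with $\varepsilon=1/(\Lambda T)$, so that $\varepsilon U_0=9/4$. Then
$$1/\varepsilon=N^4B^{2c}\ \text{ in case (C)},\qquad1/\varepsilon=N^{3/2+3/r}B^{2c}\ \text{ in case (R)}.$$
We may assume $\gamma>0$. In case (R), choose $r$ with $\gamma(3/2+3/r)<1$. Since $B=N^{1/k}$, there is a $\delta>0$, depending only on $\gamma$, with the following property. For all constants $\ell$ and $d'$, a sufficiently large $k$ gives
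$$B^{cd'}\varepsilon^{-\gamma}\le N^{1-\delta}.\tag{D.6}$$
On $[0,L_k]$, we have $\frac34-O(B^{-c})\le1-\alpha\le\frac34$.

**Part 1.** Take $\ell=1$. Start at level $0$ with two racks with $b=1$ and $y=5$, on $[0,1]$ and on $[1,3]$. Their signal is zero. Apply the steps of Lemma D.4 with all digits free. The resulting signal is zero at the probes and nonpositive everywhere. So Lemma D.5 gives a *base instance*, with rank function $f$, in which $U\le U_0$.

Let $e$ and $g$ be the head and the tooth of the first rack. Then $m_e-m_g=10$, and $\rho_e-\rho_g=10$ at every probe. Let the *core* $\mathcal C$ consist of $e$, $g$, and all lines of this gadget. It contains all neighbors of $e$ and $g$. Any two core elements are joined by an arc of capacity at least $1$, by the choice $\mu=-1/P$.

By Lemma D.3, at the probe with address $z$ each core line is of one of two kinds. An *upper* line is weakly above $e$ and $g$, and their arcs to it are empty. A *lower* line is weakly below them, and their arcs to it are saturated. Let $A_z$ consist of $e$ and the upper lines. The $N$ sets $A_z$ are distinct. Define
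$$f_z(S)=f(S)+\mathbf 1[S\cap\mathcal C=A_z].$$

This is a rank function. The submodular inequality of $f$ for a pair of elements has slack equal to the capacity between them. The indicator changes this slack only for pairs in $\mathcal C$, and by at most $1$. By (D.5), all marginal values of core elements in $f$ are at least $1$, so $f_z$ is monotone.

Let $x$ be the base response at probe $z$. We claim that $x'=x+\mathbf 1_e-\mathbf 1_g$ is the response for $f_z$ there. It is nonnegative by (D.5). For feasibility, only sets $S$ with $e\in S$, $g\notin S$, and $S\cap\mathcal C\ne A_z$ need checking. Such a set omits an upper line or contains a lower line. So an empty arc from $e$ leaves it, or a saturated arc from $g$ enters it. By (D.1), $f(S)-x(S)\ge1$.

Before the final rescaling of the curvatures, passing to $x'$ lowers $\rho_e$ by $1$ and raises $\rho_g$ by $1$. The old flow is still consistent with the order of the new marginals. So every new level set $S$ has $x(S)=f(S)$. It separates $e$ from $g$ exactly when $S\cap\mathcal C=A_z$. Hence $x'(S)=f_z(S)$, and (F1) proves the claim.

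The reward at probe $z$ thus rises by $10$. So $f_z$ has $\mathrm{OPT}\ge U_0+5$, and $(1-\varepsilon)\mathrm{OPT}>U_0$. A successful algorithm must therefore return a share at which the responses for $f$ and $f_z$ differ.

By (F1) and $f_z\ge f$, the responses at a share can differ only if a level set of the base response meets $\mathcal C$ exactly in $A_z$. Each share has this property for at most $n$ addresses. A rank query distinguishes $f_z$ from $f$ for at most one address.

Fix the random choices of an algorithm that makes $Q$ queries, and run it on the base instance. For all but $(Q+1)n$ addresses $z$, it runs identically on $f_z$ and fails. Success with probability $2/3$ for a uniform $z$ thus requires $(Q+1)n\ge2N/3$. Since $n\le B^c$, inequality (D.6) rules out $Q=O(n^d\varepsilon^{-\gamma})$.

**Part 2.** Take an $\ell$-CNF formula with $v$ variables and $M\ge1$ distinct clauses. Pad $v$ to a multiple of $2k$ and put $B=2^{v/k}$. Then $N=2^v$ and $M\lesssim1$. Split the variables into $k$ equal groups, so that assignments correspond to addresses of level $0$.

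A clause depends on at most $\ell$ digits. Its satisfying assignments therefore form at most $B^\ell$ disjoint subcubes. For each clause and each such subcube, apply Lemma D.4 with $j=0$ and $\psi=10$ on $[1,2]$.

On the window of an assignment, the total signal $F$ is at most ten times the number of satisfied clauses, with equality at the probe. Elsewhere $F\le0$. Apply Lemma D.5.

Outside the windows of satisfying assignments,
$$U\le U_1:=U_0+\tfrac34(10M-10).$$
If the formula is satisfiable, then for large $B$,
$$\mathrm{OPT}\ge U_0+\big(\tfrac34-O(B^{-c})\big)(10M-3)\ge U_1+5,$$
and so $(1-\varepsilon)\mathrm{OPT}>U_1$. Every $(1-\varepsilon)$-optimal share then lies in the window of a satisfying assignment, which we can read off and verify.

By (D.6), the assumed algorithm would solve $\ell$-SAT in time $O(2^{(1-\delta)v})$ for every $\ell$. This contradicts SETH. $\square$
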